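\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}{\bar{\jmath}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Asymptotically optimal $L^2$ conditioning of the Bernstein--Vandermonde matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allen and Kirby measure the conditioning of the degree $n$ Bernstein--Vandermonde matrix by using the $L^2$ norm for polynomials and the Euclidean norm for their nodal values. In this paper, we ask how small this condition number can be made by choosing the nodes in $[0,1]$. Gauss nodes give order $\sqrt n$, but this order is not optimal. We show that the square of the smallest condition number is asymptotic to $C_*n/\log n$, where $C_*=\sqrt{1+\pi^2/4}+\frac2\pi\arsinh\frac\pi2$. One comes within any fixed factor $1+\eps$ of this value by moving $O(\log n)$ Gauss nodes near the endpoints. We also find the sharp asymptotics for rectangular matrices with $m+1$ nodes throughout the range $n\le m=o(n^2)$. On the $d$-simplex, we find the optimal order when the number of nodes lies between a large multiple of $n^d$ and a small multiple of $n^{2d}$, and we give a lower bound for square matrices.
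\end{abstract}

\section{Introduction}

A polynomial of degree $n$ on $[0,1]$ is recovered from its values at nodes $x_0,\dots,x_m$ by interpolation when $m=n$ and by least squares when $m>n$. In the Bernstein basis, the matrix of either problem is the Bernstein--Vandermonde matrix. Allen and Kirby \cite{AK} observed that its columns act on a function while its rows produce data. They therefore studied the condition number $\kappa=\kappa_{M^n\to2}$, in which the function is measured in $L^2$ and the data in the Euclidean norm. For $m=n$, they bounded $\kappa$ by $(n+1)^{3/2}(\sum_j\|\ell_j\|_{L^2}^2)^{1/2}$, where the $\ell_j$ are the Lagrange polynomials, and they computed it for equispaced nodes. Since $\kappa$ depends only on the degree and the nodes, it is natural to ask how small it can be. For $m=n$, this amounts to asking for the best-conditioned mass matrix among all Lagrange bases.

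Two benchmarks are classical. Gauss nodes give $\kappa^2\asymp n$. At the other extreme, $\kappa=1$ exactly when the nodes form an equal-weight quadrature rule of degree $2n$, and Bernstein \cite{Be} showed that the least number of nodes in such a rule has order $n^2$. Gautschi \cite{G83,G11} studied Vandermonde matrices of orthogonal polynomials, including numerical optimization of the nodes, and Chen, Womersley, and Ye \cite{CWY} gave an algorithm for minimizing the condition number of a Gram matrix. Recently, Shah and Urschel \cite{SU} expressed the exponential growth rate of such condition numbers through logarithmic potentials. Yi, Gill, and Bu \cite{YGB} found the minimum of $\sum_j\|\ell_j\|_{L^2}^2$ to second order. On $[0,1]$ that minimum tends to $1$, so the bound of \cite{AK} is never below order $n^{3/2}$. We know of no earlier determination of the order of the smallest $\kappa$.

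In this paper, we show that for $m=n\to\infty$,
\begin{equation}\label{eq:intro}
\inf_{\bfx}\kappa^2\sim\left(\sqrt{1+\frac{\pi^2}4}+\frac2\pi\arsinh\frac\pi2\right)\frac{n}{\log n}.
\end{equation}
In particular, Gauss nodes miss the optimum by an unbounded factor. Formula \eqref{eq:intro} is a case of Theorem~\ref{thm:main}, which gives the sharp asymptotics whenever $n\le m=o(n^2)$. Our nodes leave a short interval at each endpoint empty, continue with uniform spacing, and then merge into the Gauss nodes. The constant comes from balancing the gain from thinning the nodes against the growth of polynomials in the empty interval.

We use several ideas from the study of polynomials bounded on a grid, for which a basic reference is Coppersmith and Rivlin \cite{CR}. The device of moving zeros of a Chebyshev polynomial onto the nodes appears in Adcock, Platte, and Shadrin \cite[Theorem~3.1]{APS}. The density of our nodes near an endpoint is a translated scaling limit of Rakhmanov's constrained equilibrium density \cite{Ra}, which Kuijlaars \cite{Ku} used to find the sharp growth rate on an equispaced grid. In those works, the grid is given. Here, both the empty interval and the constraint on the density must be deduced from the condition number.

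The same question can be asked for polynomials of total degree $n$ on the $d$-simplex. For $m$ nodes and $H=n^{2d}/m$, we show that the smallest $\kappa^2$ has order $H/(\log H)^d$, provided that $m/n^d$ and $H$ exceed constants depending on $d$. The lower bound also holds without oversampling.

\section{Notation and preliminaries}

\subsection{The condition number}

Let $\PP_n$ be the real polynomials of degree at most $n$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. For $m\ge n$ and $\bfx\in[0,1]^{m+1}$, the Bernstein--Vandermonde and mass matrices are
\[
V^n_{ij}(\bfx)=b^n_j(x_i),\qquad M^n_{ij}=\int_0^1b^n_ib^n_j\,dx,\qquad\text{where}\quad b^n_j(x)=\binom njx^j(1-x)^{n-j}.
\]
We set $\kappa=\kappa_2\big(V^n(\bfx)(M^n)^{-1/2}\big)$, the ratio of the extreme singular values. For $m=n$, this equals $\kappa_{M^n\to2}(V^n(\bfx))$ \cite[Section~4]{AK}. Equivalently, $\kappa^2=B/A$, where $A$ and $B$ are the best constants in
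\begin{equation}\label{eq:frame}
A\|p\|^2\le S(p):=\sum_{i=0}^mp(x_i)^2\le B\|p\|^2,\qquad p\in\PP_n.
\end{equation}
For $m=n$, the Lagrange mass matrix $\big(\int_0^1\ell_i\ell_j\,dx\big)$ has extreme eigenvalues $1/B$ and $1/A$, so its condition number is $\kappa^2$. Let $\kappa_{m,n}$ be the infimum of $\kappa$ over $\bfx$. We allow repeated nodes and put $\kappa=\infty$ if $A=0$. By continuity, requiring distinct nodes does not change the infimum.

Asymptotic statements refer to arbitrary sequences with $n\to\infty$ and are uniform in $p$. Implied constants may depend on parameters that have been fixed. We call $L$ a \emph{scale} if $L\to\infty$ and $L\le\log n$, and we then write $h=L^2/n^2$. We also write $u_+=\max\{u,0\}$ and
\[
\varphi(x)=\sqrt{x(1-x)},\qquad\sigma(x)=\frac n{\pi\varphi(x)},\qquad\alpha=\frac1{\pi^2}.
\]
The constant that governs the problem is
\begin{equation}\label{eq:gamma}
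\gamma=4\int_0^1\sqrt{\alpha+t^2/4}\,dt=\sqrt{1+\frac4{\pi^2}}+\frac4{\pi^2}\arsinh\frac\pi2=1.685\ldots
\end{equation}

\subsection{Legendre polynomials}

We collect some classical facts, in which all constants are absolute. Let $P_k$ be the Legendre polynomial on $[0,1]$ with $P_k(1)=1$, and let
\[
K_n(x)=\sum_{k=0}^n(2k+1)P_k(x)^2=\max_{0\ne p\in\PP_n}\frac{p(x)^2}{\|p\|^2}.
\]
Then $K_n(x)\le K_n(0)=(n+1)^2$. Uniformly for $x\in[0,1]$,
\begin{equation}\label{eq:K}
K_n(x)\asymp\min\{n^2,\sigma(x)\},\qquad\text{and}\qquad\frac{K_n(x)}{\sigma(x)}\to1\quad\text{as}\quad\frac{\sigma(x)}{n^2}\to0.
\end{equation}
For the first statement, see \cite[Section~6.3]{Ne}. The second follows by summing the squares of
\[
\sqrt{2k+1}\,P_k(x)=\sqrt{\frac2{\pi\varphi(x)}}\left[\cos\left(\left(k+\tfrac12\right)\theta-\tfrac\pi4\right)+O\left(\frac1{1+k\varphi(x)}\right)\right],
\]
where $\cos\theta=2x-1$ \cite[Theorems~7.3.3 and 8.21.5]{Sz}. If $0<N=o(n^2)$, then treating $\sigma\le n\sqrt N$ and $\sigma>n\sqrt N$ separately in \eqref{eq:K} gives
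\begin{equation}\label{eq:Klow}
K_n(x)\ge(1-o(1))N\qquad\text{uniformly on }\{\sigma\ge N\}.
\end{equation}

The Gauss nodes $\xi_1<\dots<\xi_{n+1}$ are the zeros of $P_{n+1}$. They satisfy \cite[Section~6.21]{Sz}
\begin{equation}\label{eq:bruns}
\xi_j=\sin^2\frac{\theta_j}2,\qquad\frac{(j-1/2)\pi}{n+3/2}\le\theta_j\le\frac{j\pi}{n+3/2}.
\end{equation}
The Gauss rule is exact on $\PP_{2n+1}$ and has weights $w_j=1/K_n(\xi_j)=(\varphi(\xi_j)P_{n+1}'(\xi_j))^{-2}$. With $\jb=\min\{j,n+2-j\}$, it follows that
\begin{equation}\label{eq:gauss}
\sigma(\xi_j)\asymp\frac{n^2}{\jb},\qquad w_j\asymp\frac{\jb}{n^2},\qquad|P_{n+1}'(\xi_j)|\asymp\frac{n^2}{\jb^{\,3/2}},
\end{equation}
and that
\begin{equation}\label{eq:sep}
\xi_j-\xi_i\asymp\frac{j^2-i^2}{n^2},\qquad1\le i<j\le\frac n2+1.
\end{equation}

The functions $\varphi^rP_k^{(r)}$, $k\ge r$, are orthogonal with squared norms $\frac{(k+r)!}{(k-r)!}\|P_k\|^2$. Hence $\|\varphi^rp^{(r)}\|\le(n+1)^r\|p\|$ for $p\in\PP_n$. The Leibniz rule and the Cauchy--Schwarz inequality then give, for $\Omega>0$,
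\begin{equation}\label{eq:bern}
\int_{\{\varphi\ge(n+1)/\Omega\}}\big|(p^2)^{(r)}\big|\,dx\le(2\Omega)^r\|p\|^2.
\end{equation}

Finally, let $T_k$ be the Chebyshev polynomial, and for $0<z<1$ put $T_{k,z}(x)=T_k\big(\frac{1+z-2x}{1-z}\big)$. Then $|T_{k,z}|\le1$ on $[z,1]$, the $j$th zero of $T_{k,z}$ lies in $[z,z+(\frac{\pi j}{2k})^2]$, and
\begin{equation}\label{eq:cheb}
T_{k,z}(0)\ge\frac12\left(\frac{1+\sqrt z}{1-\sqrt z}\right)^k\ge\frac12e^{2k\sqrt z}.
\end{equation}

\subsection{Equispaced sums}

An equispaced grid integrates $p^2$ accurately wherever its density exceeds $\sigma$ by a fixed factor.

\begin{lemma}\label{lem:grid}
Fix $0<\eps<1/2$ and a smooth function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1-2\eps]$ and to $0$ on $[1-\eps,\infty)$. Let $0<N=o(n^2)$, and let $\chi=\psi(\sigma/N)$ on $(0,1)$ and $\chi=0$ elsewhere. Then for $p\in\PP_n$,
\begin{equation}\label{eq:grid1}
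\frac1N\sum_{k\in\mathbb Z}\chi(k/N)p(k/N)^2=\int_0^1\chi p^2\,dx+o(1)\|p\|^2.
\end{equation}
In particular, summing over grid points in $(0,1)$,
\begin{equation}\label{eq:grid2}
\sum_{\sigma(k/N)\le(1-2\eps)N}p(k/N)^2\le(1+o(1))N\|p\|^2.
\end{equation}
\end{lemma}

\begin{proof}
On the support of $\chi$, we have $\sigma\le N$ and $\varphi\ge n/((1-\eps)\pi N)$. Since $|\sigma^{(j)}|\le C_j\sigma\varphi^{-2j}$, the chain rule gives $\chi^{(j)}=O((N/n)^{2j})=o(N^j)$ for each $j\ge1$. Fix $r\ge2$. By \eqref{eq:bern} with $\Omega=(1-\eps)\pi N(n+1)/n$,
\[
\int\big|(\chi p^2)^{(r)}\big|\,dx\le(2\pi N)^r\big((1-\eps)^r+o(1)\big)\|p\|^2.
\]
By Poisson summation, the sum and the integral in \eqref{eq:grid1} differ by at most
\[
\sum_{l\ne0}(2\pi N|l|)^{-r}\int\big|(\chi p^2)^{(r)}\big|\,dx\le4\big((1-\eps)^r+o(1)\big)\|p\|^2.
\]
Since $r$ is arbitrary, the result follows.
\end{proof}

\section{Lower bounds}

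\subsection{The endpoints}

We first show that $B$ cannot be reduced far below $n^2$ without making $\kappa$ large. Our test for a large $\kappa$ is the following.

\begin{lemma}\label{lem:test}
If $q\in\PP_{n-l}$ and $|q|\le1$ at every node, then
\[
\kappa^2\ge q(0)^2\frac{K_l(0)}{K_n(0)}=q(0)^2\left(\frac{l+1}{n+1}\right)^2.
\]
\end{lemma}

\begin{proof}
Choose $s\in\PP_l$ with $\|s\|=1$ and $s(0)^2=K_l(0)$. Then
\[
A\,q(0)^2K_l(0)/K_n(0)\le A\|qs\|^2\le S(qs)\le S(s)\le B.\qedhere
\]
\end{proof}

A bound on $B$ forces an empty interval at the endpoint and limits the number of nodes beyond it. Let $\nu(u)$ be the number of nodes in $[0,hu]$.

\begin{lemma}\label{lem:count}
Let $L$ be a scale, and suppose that $B\le n^2/L$. For each fixed $0<u<\alpha$, we have $\nu(u)=0$ for large $n$. Moreover, uniformly for $u$ in bounded sets,
\[
\nu(u)\le L\big((u-\alpha)_++o(1)\big).
\]
\end{lemma}

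\begin{proof}
By \eqref{eq:frame}, every node satisfies $K_n(x_i)\le B$. On $[0,hu]$, we have $\sigma\ge\sqrt{\alpha/u}\,n^2/L$, so the first claim follows from \eqref{eq:Klow}.

Now fix $u\ge\alpha$ and $\delta>0$. Choose $g\in C_c^\infty(0,\infty)$ equal to $1$ on a neighborhood of $[\alpha,u]$ with $\int g^2\le u-\alpha+\delta$. For large $n$, the function $f(x)=g(x/h)$ is supported in $(0,1)$ and equals $1$ at all nodes in $[0,hu]$. Write $f=\sum_kf_k\sqrt{2k+1}\,P_k$, and let $p$ be the part of the sum with $k\le n$. Since $|P_k|\le1$ and $(\varphi^2P_k')'=-k(k+1)P_k$, the Cauchy--Schwarz inequality gives
\[
\max_{[0,1]}|f-p|\le\|(\varphi^2f')'\|\left(\sum_{k>n}\frac{2k+1}{k^2(k+1)^2}\right)^{1/2}=\frac{O(h^{-1/2})}{n+1}=O(1/L).
\]
Therefore,
\[
(1-o(1))\nu(u)\le S(p)\le B\|f\|^2=Bh\int g^2\le L(u-\alpha+\delta).
\]
This proves the second claim for each fixed $u$. Uniformity follows because $\nu$ is monotone and $(u-\alpha)_+$ is continuous.
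\end{proof}

\begin{theorem}\label{thm:end}
If $L$ is a scale and $B\le n^2/L$, then $\kappa^2\ge e^{(\gamma-o(1))L}$.
\end{theorem}

\begin{proof}
Fix $0<\delta<\alpha/2$ and an integer $r\ge1$. Put $a_i=\alpha-2\delta+i^2/(4r^2)$ and $k=\lfloor(n-n/L)/r\rfloor$, and define
\[
F=\prod_{i=0}^{r-1}T_{k,ha_i}.
\]
Then $|F|\le1$ on $[ha_r,1]$. Since $k\sqrt h\sim L/r$, \eqref{eq:cheb} gives
\begin{equation}\label{eq:F0}
\log F(0)\ge L\left(\frac2r\sum_{i=0}^{r-1}\sqrt{a_i}-o(1)\right).
\end{equation}
Uniformly for $a_0\le u\le a_r=a_0+1/4$, the number of zeros of $F$ in $[0,hu]$, with multiplicity, is at least
\begin{align*}
\sum_{i=0}^{r-1}\left(\frac{2k}\pi\sqrt{h(u-a_i)_+}-1\right)
&\ge L\left(\frac2\pi\int_0^1\sqrt{(u-a_0-t^2/4)_+}\,dt-o(1)\right)\\
&=L\big(u-\alpha+2\delta-o(1)\big).
\end{align*}
Here we used that a left Riemann sum of a nonincreasing function is at least its integral. By Lemma~\ref{lem:count}, for large $n$ this count is at least $\nu(u)$ when $\alpha-\delta\le u\le a_r$, while $\nu(u)=0$ when $u\le\alpha-\delta$.

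Let $z_1\le z_2\le\cdots$ be the zeros of $F$, and let $t_1\le\dots\le t_s$ be the nodes in $[0,ha_r]$. We have shown that $0<z_j\le t_j$ for $j\le s$. The polynomial
\[
q(x)=F(x)\prod_{j=1}^s\frac{1-x/t_j}{1-x/z_j}
\]
has degree $rk\le n-n/L$ and vanishes at each $t_j$. For $x>ha_r$, we have $0\le x/t_j-1\le x/z_j-1$, and so $|q(x)|\le|F(x)|$. Thus $|q|\le1$ at every node, and Lemma~\ref{lem:test} gives $\kappa\ge F(0)/L$. As $r\to\infty$ and $\delta\to0$, the quantity $\frac2r\sum_i\sqrt{a_i}$ in \eqref{eq:F0} tends to $\gamma/2$.
\end{proof}

\subsection{The interior}

The number of nodes limits $A$. For $\lambda\ge0$, define
\[
\Psi(\lambda)=\int_0^1\max\left\{\lambda,\frac1{\pi\varphi(x)}\right\}dx.
\]
This continuous function equals $1$ on $[0,2/\pi]$ and is strictly increasing afterwards. Let $\Lambda:[1,\infty)\to[2/\pi,\infty)$ be its inverse. Evaluating the integral gives
\begin{equation}\label{eq:Lambda}
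\Lambda(\tau)=\frac2{\pi\sin\vartheta},\qquad\text{where}\quad\vartheta+\cot\vartheta=\frac{\pi\tau}2,\quad0<\vartheta\le\frac\pi2.
\end{equation}
We have $\Lambda(1)=2/\pi$ and $\tau-1\le\Lambda(\tau)\le\tau$, so $n\Lambda(m/n)\asymp m$. The next proof uses a dimension count in the spirit of Landau \cite{La}.

\begin{theorem}\label{thm:int}
For any $m\ge n$ and any nodes, $A\le(1+o(1))\,n\Lambda(m/n)$.
\end{theorem}

\begin{proof}
Taking $p=1$ gives $A\le m+1$, which suffices if $m/n\to\infty$. By passing to subsequences, we may therefore assume that $m/n\to\tau<\infty$, that $A/n\to\lambda>0$, and that $n^{-1}\sum_i\delta_{x_i}$ converges weakly to a measure $\mu$ of mass $\tau$. For each fixed polynomial $p$, we have $\int p^2d\mu\ge\lambda\|p\|^2$. By the Weierstrass theorem, $d\mu\ge\lambda\,dx$.

Let $d\mu_0=dx/(\pi\varphi)$. Suppose that $\mu(I)<\mu_0(I)$ for some interval $I=[x_*-r,x_*+r]\subset[0,1]$. Choose $0<r'<r$ and $\delta>0$ so that $I'=[x_*-r',x_*+r']$ satisfies $\mu(I)<(1-\delta)\mu_0(I')$, and put $k=\lfloor(1-\delta)n\rfloor$. By \eqref{eq:bruns}, for large $n$ the zeros of $P_{k+1}$ in $I'$ outnumber the nodes in $I$. Hence some $s\in\PP_k$ with $\|s\|=1$ vanishes at all nodes in $I$ and at all zeros of $P_{k+1}$ outside $I'$. The Gauss rule shows that $|s|\ge1$ somewhere in $I'$. The polynomial
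\[
p(x)=s(x)\left(\frac{1-(x-x_*)^2}{1-r'^2}\right)^{\lfloor\delta n/2\rfloor}
\]
belongs to $\PP_n$ and has the same property, so $\|p\|\ge1/(n+1)$. On the other hand, $|s|\le n+1$ on $[0,1]$, so $S(p)\le(m+1)(n+1)^2e^{-cn}$ for some $c>0$. This gives $A\to0$, a contradiction.

Thus $\mu(I)\ge\mu_0(I)$ for every closed interval. By Lebesgue's differentiation theorem, the absolutely continuous part of $\mu$ has density at least $\max\{\lambda,1/(\pi\varphi)\}$. Therefore $\Psi(\lambda)\le\tau$, and so $\lambda\le\Lambda(\tau)$.
\end{proof}

\section{Modified Gauss nodes}

\subsection{The limiting density}

We now construct nodes that nearly attain the count in Lemma~\ref{lem:count} for $u\le\alpha+1/4$. In the variable $u=x/h$, the Gauss nodes have asymptotic density $L\rho_0$, where $\rho_0(u)=1/(\pi\sqrt u)$ for $u>0$ and $\rho_0(u)=0$ otherwise. We replace $\rho_0$ by an average of its translates. With $a(t)=\alpha+t^2/4$, put
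\[
\rho(u)=\int_0^1\rho_0(u-a(t))\,dt=
\begin{cases}
0,&u\le\alpha;\\
1,&\alpha<u\le\alpha+\frac14;\\
\frac2\pi\arcsin\frac1{2\sqrt{u-\alpha}},&u>\alpha+\frac14.
\end{cases}
\]
Then $\rho-\rho_0=O(u^{-3/2})$ at infinity. For $R\ge1$,
\begin{equation}\label{eq:mass}
0<\int_0^R(\rho_0-\rho)\,du=\frac2\pi\int_0^1\big(\sqrt R-\sqrt{R-a(t)}\big)\,dt=O(R^{-1/2}).
\end{equation}
To confine the change to a bounded interval, define
\[
\rho_R=\begin{cases}
\rho&\text{on }[0,R];\\
\rho_0+R^{-1}\int_0^R(\rho_0-\rho)\,du&\text{on }(R,2R];\\
\rho_0&\text{on }(2R,\infty).
\end{cases}
\]
Both $\rho_R$ and $\rho_0$ have mass $Q=\frac2\pi\sqrt{2R}$ on $[0,2R]$. For large $R$, we have $0<\rho_R\le1$ on $(\alpha,2R]$.

\begin{lemma}\label{lem:pot}
As $R\to\infty$, uniformly for $u\ge0$,
\[
\int_0^{2R}\log|u-v|\,(\rho_R-\rho_0)(v)\,dv=2\int_0^1\sqrt{(a(t)-u)_+}\,dt+O(R^{-1/2}).
\]
The main term lies between $0$ and $\gamma/2$.
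\end{lemma}

\begin{proof}
For real $b$, we have the elementary integral
\[
\int_0^\infty\log|1-b/v|\,\rho_0(v)\,dv=\frac2\pi\int_0^\infty\log|1-b/s^2|\,ds=2\sqrt{(-b)_+}.
\]
Take $b=u-a$ and $b=u$, where $a>0$, and subtract. Shifting an upper limit of integration $T$ by $a$ costs only $O(T^{-1/2}\log T)$, so
\[
\int_0^\infty\log|u-v|\,\big(\rho_0(v-a)-\rho_0(v)\big)\,dv=2\sqrt{(a-u)_+}.
\]
We set $a=a(t)$ and integrate in $t$. The double integral converges absolutely, and so the main term in the lemma equals $\int_0^\infty\log|u-v|\,(\rho-\rho_0)(v)\,dv$.

The function $\rho_R-\rho$ is supported on $[R,\infty)$ and is $O(v^{-3/2})$ uniformly in $R$. By \eqref{eq:mass}, its integral is zero. The remaining error is therefore
\[
\int_R^\infty\log\frac{|u-v|}{u+R}\,(\rho_R-\rho)(v)\,dv.
\]
Substitute $u=Ru'$ and $v=Rv'$. For $u'\ge0$ and $v'\ge1$,
\[
\left|\log\frac{|u'-v'|}{u'+1}\right|\le\log(v'+2)+\left(\log\frac1{|u'-v'|}\right)_+,
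\]
and the integral of the right side against $v'^{-3/2}dv'$ is bounded uniformly in $u'$. Hence the error is $O(R^{-1/2})$. The last claim follows from \eqref{eq:gamma}.
\end{proof}

We pass from integrals to products by a standard truncation argument.

\begin{lemma}\label{lem:disc}
Let $J\asymp L\to\infty$, and let $v_1<\dots<v_J$ lie in a fixed bounded subset of $[0,\infty)$. Suppose that $v_j-v_i\ge c((j-i)/L)^2$ for $i<j$, with $c>0$ fixed, and that $L^{-1}\sum_j\delta_{v_j}$ converges weakly to $f(v)\,dv$, where $f(v)=O(v^{-1/2})$. Then, uniformly for $u$ in bounded sets,
\[
\frac1L\sum_{j\ne i}\log|u-v_j|\to\int\log|u-v|\,f(v)\,dv,
\]
where $v_i$ is a point nearest to $u$.
\end{lemma}

\begin{proof}
If $\log|\cdot|$ is replaced by $\log\max\{|\cdot|,\delta\}$, the claim follows from weak convergence and equicontinuity. This replacement changes the integral by $O(\sqrt\delta)$, uniformly in $u$. Since $|u-v_j|\ge|v_j-v_i|/2$, it changes the sum by at most
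\[
\frac2L\sum_{l\ge1}\left(\log\frac{2\delta L^2}{cl^2}\right)_+\le2\int_0^\infty\left(\log\frac{2\delta}{cs^2}\right)_+ds=O(\sqrt\delta).
\]
Now let $\delta\to0$.
\end{proof}

\subsection{The nodes}

Fix $0<\eps<1/10$ and a large $R$, and let $L$ be a scale. Let $J$ be the least index with $\xi_J\ge2Rh$. By \eqref{eq:bruns}, $\xi_j/h=(\frac{\pi j}{2L})^2+o(1)$ uniformly for $j=O(L)$, so $J/L\to Q$. For $1\le j\le J$, define $u_j\in[\alpha,2R)$ and $y_j$ by
\[
\int_\alpha^{u_j}\rho_R\,du=\frac{(j-1)Q}J,\qquad y_j=\frac{\lfloor Nhu_j\rfloor}N,\qquad\text{where}\quad N=\left\lceil(1+3\eps)\frac{n^2}L\right\rceil.
\]
Put $y_{n+2-j}=1-y_j$ for $j\le J$, and put $y_j=\xi_j$ for $\jb>J$. Since $\rho_R\le1$, we have $Nh(u_{j+1}-u_j)\ge NhQ/J\to1+3\eps$. Therefore, for large $n$,
\begin{equation}\label{eq:order}
\xi_1<(\alpha-o(1))h=y_1<y_2<\dots<y_J<\xi_J,
\end{equation}
and the $n+1$ nodes $y_j$ are distinct. The next result bounds $B$ for these nodes and recovers the values of a polynomial at the Gauss nodes that were removed.

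\begin{theorem}\label{thm:nodes}
If $R$ is sufficiently large in terms of $\eps$, then for large $n$ every $p\in\PP_n$ satisfies
\begin{equation}\label{eq:upper}
\sum_{j=1}^{n+1}p(y_j)^2\le(1+5\eps)\frac{n^2}L\|p\|^2
\end{equation}
and
\begin{equation}\label{eq:recover}
|p(\xi_k)|\le e^{(\gamma/2+\eps)L}\sum_{j=1}^{n+1}\frac{|p(y_j)|}{\sqrt{\jb}}\qquad\text{for }\bar k\le J.
\end{equation}
\end{theorem}

\begin{proof}
The nodes with $\jb\le J$ are distinct points of the grid $\mathbb Z/N$. By \eqref{eq:order}, they satisfy $\sigma(y_j)\le(1+o(1))n^2/L\le(1-2\eps)N$. By \eqref{eq:grid2}, they contribute at most $(1+3\eps+o(1))(n^2/L)\|p\|^2$ to \eqref{eq:upper}. By the Gauss rule and \eqref{eq:gauss}, the other nodes contribute at most $C(n^2/J)\|p\|^2$, with $C$ absolute. Choosing $R$ so that $C/Q<\eps$ proves \eqref{eq:upper}.

For \eqref{eq:recover}, we estimate the Lagrange polynomials $\ell_j(x)=\omega(x)/((x-y_j)\omega'(y_j))$, where
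\[
\omega(x)=P_{n+1}(x)E(x)E(1-x),\qquad E(x)=\prod_{j=1}^J\frac{x-y_j}{x-\xi_j}.
\]
Let $d_y(x)=\min_{j\le J}|x-y_j|$ and $d_\xi(x)=\min_{j\le J}|x-\xi_j|$, and write $|E|=Wd_y/d_\xi$. Thus $W$ is obtained from $|E|$ by omitting a smallest factor from the numerator and from the denominator. Quotients are extended by continuity throughout.

Lemma~\ref{lem:disc} applies to the points $y_j/h$, $j\le J$, whose spacing is at least $1/(Nh)\asymp1/L$. By \eqref{eq:sep}, it also applies to the points $\xi_j/h$, $j\le J$. The limiting densities are $\rho_R$ and $\rho_0$ on $[0,2R]$. Hence $L^{-1}\log W(hu)$ converges to the left side of Lemma~\ref{lem:pot}, uniformly for bounded $u\ge0$. For $u\ge6R$, estimating each factor gives $|\log W(hu)|\le CJR/u$, which is below $\eps L/4$ once $u$ exceeds a fixed constant. If $R$ is so large that the error in Lemma~\ref{lem:pot} is at most $\eps/8$, we conclude that for large $n$,
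\begin{equation}\label{eq:W}
e^{-\eps L/4}\le W(x)\le e^{(\gamma/2+\eps/4)L},\qquad0\le x\le1.
\end{equation}
On $[0,1/2]$, we have $E(1-x)=1+O(Jh)\to1$, and so
\begin{equation}\label{eq:omega}
\frac{|\omega(x)|}{d_y(x)}\asymp W(x)\frac{|P_{n+1}(x)|}{d_\xi(x)}.
\end{equation}

We next show that
\begin{equation}\label{eq:denom}
|\omega'(y_j)|\gtrsim L^{-3/2}e^{-\eps L/4}\,n^2j^{-3/2},\qquad1\le j\le\frac n2+1.
\end{equation}
For $j>J$, this follows from \eqref{eq:gauss}, \eqref{eq:W}, and \eqref{eq:omega}, because $d_y\ge d_\xi$ to the right of $\xi_J$. For $j\le J$, \eqref{eq:order} places $y_j$ in some $[\xi_i,\xi_{i+1}]$ with $i<J$. A lemma of Erd\H{o}s and Tur\'an \cite[Lemma~IV]{ET} states that the Lagrange polynomials of two adjacent nodes have sum at least $1$ between those nodes. Applied to the Gauss nodes, it gives
\[
1\le\frac{|P_{n+1}(y_j)|}{d_\xi(y_j)}\left(\frac1{|P_{n+1}'(\xi_i)|}+\frac1{|P_{n+1}'(\xi_{i+1})|}\right)\lesssim\frac{|P_{n+1}(y_j)|}{d_\xi(y_j)}\,\frac{L^{3/2}}{n^2}.
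\]
The left side of \eqref{eq:omega} equals $|\omega'(y_j)|$ at $x=y_j$, so \eqref{eq:denom} follows in this case too.

Now let $k\le J$ and $j\le n/2+1$. The ratio $d_y(x)/|x-y_j|$ at $x=\xi_k$ is at most $1$ if $j\le J$. If $j>J$, then by \eqref{eq:sep} it is $O(hn^2/(j^2-J^2))$, and $j^2-J^2\ge j^2/(J+1)$. In both cases, the ratio is $O(L^3/j^2)$. Evaluating \eqref{eq:omega} at $\xi_k$ and using \eqref{eq:gauss}, \eqref{eq:W}, and \eqref{eq:denom}, we obtain
\[
|\ell_j(\xi_k)|\lesssim\frac{n^2e^{(\gamma/2+\eps/4)L}\,L^3j^{-2}}{|\omega'(y_j)|}\lesssim L^{9/2}e^{(\gamma/2+\eps/2)L}j^{-1/2}.
\]
For $j>n/2+1$, symmetry gives $|\omega'(y_j)|=|\omega'(y_{\jb})|$ and $|\xi_k-y_j|\ge|\xi_k-y_{\jb}|$, so the same bound holds with $\jb$ in place of $j$. The Lagrange formula now gives \eqref{eq:recover} for $k\le J$. Reflection about $1/2$ gives the remaining indices.
\end{proof}

\section{Optimal conditioning}

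When $m=n$, the modified Gauss nodes are all that we need. When more nodes are available, we also replace the central Gauss nodes by an equispaced grid.

\begin{theorem}\label{thm:main}
Let $n\to\infty$ with $n\le m=o(n^2)$, and let $\gamma$ and $\Lambda$ be given by \eqref{eq:gamma} and \eqref{eq:Lambda}. Then
\begin{equation}\label{eq:main}
\kappa_{m,n}^2\sim\frac{\gamma\,n}{\Lambda(m/n)\,\log(n^2/m)}.
\end{equation}
\end{theorem}

\begin{proof}
Put $H=n^2/m$. Then $H\to\infty$ and $H\le n$, and the right side of \eqref{eq:main} has order $H/\log H$.

\emph{Lower bound.} Fix $0<\eps<1/2$ and use the scale $L=(\log H)/(\gamma-\eps)$. For large $n$, Theorem~\ref{thm:end} shows that nodes with $B\le n^2/L$ have $\kappa^2\ge H$, which exceeds the right side of \eqref{eq:main}. For all other nodes, Theorem~\ref{thm:int} gives
\[
\kappa^2=\frac BA\ge\frac{(\gamma-\eps-o(1))\,n}{\Lambda(m/n)\log H}.
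\]
Since $\eps$ is arbitrary, the lower bound follows.

\emph{Choice of nodes.} For the upper bound, we may pass to a subsequence and assume that $m/n\to\tau\in[1,\infty]$. Fix $0<\eta<1$ and then a small $0<\eps<1/10$. Put
\[
L=\frac{\log H}{\gamma+3\eps},\qquad D=(1-\eta)\,n\Lambda(m/n),\qquad
n'=\begin{cases}n,&\tau=1;\\ n+\lceil n/\sqrt H\,\rceil,&\tau>1.\end{cases}
\]
Then $n'\sim n$ and $m\lesssim D\le m$. For the rest of the proof, $\xi_j$, $w_j$, $y_j$, $\jb$, and $J$ refer to degree $n'$, with $R$ as in Theorem~\ref{thm:nodes}, while $\sigma$ still refers to degree $n$.

Call $j$ \emph{retained} if $\sigma(\xi_j)>(1-2\eps)D$, and \emph{discarded} otherwise. By \eqref{eq:gauss}, retained indices have $\jb\lesssim H$ and discarded indices have $\jb\gtrsim H$. Since $J=o(H)$, all indices with $\jb\le J$ are retained. We take as nodes the retained $y_j$, together with the grid points $k/D\in(0,1)$ at which $\sigma\le(1-\eps)D$.

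If $\tau=1$, then $D<2n/\pi\le\sigma$ for large $n$. There are then no grid points, and we have exactly $n+1$ nodes. Suppose that $\tau>1$. The set $\{\sigma\le sD\}$ is an interval of length $\big(1-(\frac{2n}{\pi sD})^2\big)_+^{1/2}$. Hence the set where $(1-2\eps)D<\sigma\le(1-\eps)D$ has measure at most $C\sqrt\eps$, with $C$ absolute. By \eqref{eq:bruns}, the number of nodes is at most
\[
\int_0^1\max\{D,\sigma\}\,dx+C\sqrt\eps\,D+o(n)\le n\Psi(D/n)+(C\sqrt\eps+o(1))\,m.
\]
The ratio $n\Psi(D/n)/m$ tends to $\Psi((1-\eta)\Lambda(\tau))/\tau<1$ if $\tau<\infty$, and to $1-\eta$ if $\tau=\infty$. Thus, if $\eps$ is small enough in terms of $\eta$ and $\tau$, we have used at most $m+1$ nodes.

If $l>0$ nodes remain, we place them at the midpoints of $l$ equal subintervals of $[1/4,3/4]$. On each such interval $I$, we have $p^2\le|I|^{-1}\int_Ip^2+\int_I|(p^2)'|$. By \eqref{eq:bern}, these nodes add $O(m)\|p\|^2$ to $S(p)$.

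\emph{The bound on $B$.} By \eqref{eq:grid2} with $\eps/2$ in place of $\eps$, the grid points also contribute $O(m)\|p\|^2$. Since $m=o(n^2/L)$, \eqref{eq:upper} gives
\begin{equation}\label{eq:B}
B\le(1+5\eps+o(1))\,n^2/L.
\end{equation}

\emph{The bound on $A$.} Let $\chi$ be as in Lemma~\ref{lem:grid} with $N=D$. There is a polynomial $q$ of degree at most $n'-n$ with $\max_{[0,1]}|1-\chi-q|\to0$. Indeed, if $\tau=1$, then $\chi=0$ and we take $q=1$. Otherwise, the even periodic function $\chi(\sin^2(\theta/2))=\psi\big(2n/(\pi D|\sin\theta|)\big)$ has Lipschitz constant $O(D/n)$, so Jackson's theorem gives an error of order $D/(n(n'-n))=O(H^{-1/2})$.

For $p\in\PP_n$, the Gauss rule integrates both $qp^2$ and $p^2$ exactly. Therefore,
\[
\int_0^1(1-\chi)p^2\,dx=\sum_jw_j(1-\chi(\xi_j))p(\xi_j)^2+o(1)\|p\|^2.
\]
Combining this with \eqref{eq:grid1} gives
\begin{equation}\label{eq:split}
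(1-o(1))\|p\|^2\le\frac1D\sum_{\text{grid}}p(k/D)^2+\sum_{\text{retained}}w_jp(\xi_j)^2.
\end{equation}
For retained $j$, \eqref{eq:Klow} gives $1/w_j\ge K_n(\xi_j)\ge(1-2\eps-o(1))D$. Hence the grid terms and the terms with $\jb>J$ in \eqref{eq:split} total at most $S(p)/((1-2\eps-o(1))D)$.

For the remaining terms, we use \eqref{eq:recover}. By the Cauchy--Schwarz inequality, the Gauss rule, and \eqref{eq:gauss},
\begin{align*}
\left(\sum_j\frac{|p(y_j)|}{\sqrt{\jb}}\right)^2
&\le2S(p)\sum_{\text{retained}}\frac1{\jb}+2\|p\|^2\sum_{\text{discarded}}\frac1{\jb\,w_j}\\
&\lesssim L\,S(p)+m\|p\|^2.
\end{align*}
Since $\sum_{\bar k\le J}w_k\lesssim L^2/n^2$ and $e^{(\gamma+3\eps)L}=n^2/m$, we obtain
\[
\sum_{\bar k\le J}w_kp(\xi_k)^2\lesssim L^3e^{-\eps L}\left(\frac{S(p)}m+\|p\|^2\right)=o(1)\left(\frac{S(p)}D+\|p\|^2\right).
\]
Thus \eqref{eq:split} gives $A\ge(1-2\eps-o(1))D$. Together with \eqref{eq:B}, this yields
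\[
\kappa^2\le\frac{(1+5\eps)(\gamma+3\eps)+o(1)}{(1-2\eps)(1-\eta)}\cdot\frac n{\Lambda(m/n)\log H}.
\]
Letting $\eps\to0$ and then $\eta\to0$ completes the proof.
\end{proof}

Since $\Lambda(1)=2/\pi$, and since $\Lambda(\tau)\sim\tau$ as $\tau\to\infty$, we have two special cases.

\begin{corollary}\label{cor:square}
The smallest condition number of a degree $n$ Lagrange mass matrix with nodes in $[0,1]$ satisfies
\[
\kappa_{n,n}^2\sim C_*\frac n{\log n},\qquad C_*=\frac{\pi\gamma}2=2.647\ldots
\]
For each fixed $\eps>0$ and all large $n$, a value at most $(1+\eps)C_*n/\log n$ is obtained by moving $O(\log n)$ of the Gauss nodes.
\end{corollary}

\begin{corollary}
If $m/n\to\infty$ and $m=o(n^2)$, then
\[
\kappa_{m,n}^2\sim\gamma\,\frac{n^2/m}{\log(n^2/m)}.
\]
\end{corollary}

\begin{remark}
If $m=n$ and an endpoint is a node, then $B\ge(n+1)^2$ and $A\le n+1$, so $\kappa^2\ge n+1$. Node sets of Lobatto type therefore cannot gain the logarithm. For Gauss nodes, $\kappa^2=\max_jw_j/\min_jw_j$, which the classical asymptotics of the weights put at about $0.423\,n$. This exceeds $C_*n/\log n$ only beyond $n\approx520$, so Corollary~\ref{cor:square} does not by itself recommend new nodes at the degrees common in finite elements.
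\end{remark}

\section{Higher dimensions}

Now consider polynomials of total degree at most $n$ on a $d$-simplex $\Delta$, and let $m$ denote the number of nodes, all of which lie in $\Delta$. We define $A$, $B$, and $\kappa^2=B/A$ by \eqref{eq:frame}, using the norm of $L^2(\Delta)$. As before, $\kappa$ is the condition number of the simplicial Bernstein--Vandermonde matrix from the mass matrix norm to the Euclidean norm. It is affinely invariant, so we take $\Delta=\{x\in[0,1]^d:|x|\le1\}$, where $|x|$ is the sum of the coordinates.

\begin{theorem}\label{thm:simplex}
For each $d\ge1$, there are constants $c_d,C_d>0$ with the following property. Let $\binom{n+d}d\le m\le c_dn^{2d}$, and put $H=n^{2d}/m$. Then every choice of $m$ nodes satisfies
\[
\kappa^2\ge c_d\frac H{(\log H)^d}.
\]
If also $m\ge C_dn^d$, then some choice of $m$ nodes satisfies $\kappa^2\le C_dH/(\log H)^d$.
\end{theorem}

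\begin{proof}
By decreasing $c_d$, we may assume that $H$ is large. Then $n$ is large too, since $H\le d!\,n^d$. Let $K_n^\Delta(x)$ be the maximum of $p(x)^2/\int_\Delta p^2$ over nonzero $p$ of total degree at most $n$. Since $[0,1/d]^d\subset\Delta\subset[0,1]^d$, comparison with tensor products and \eqref{eq:K} give
\[
K_n^\Delta(x)\ge\prod_{i=1}^dK_{\lfloor n/d\rfloor}(x_i)\ge\left(c\min\left\{n^2,\frac n{\sqrt{|x|}}\right\}\right)^d,\qquad K_n^\Delta(0)\le d^d(n+1)^{2d},
\]
where the $x_i$ are the coordinates of $x$ and $c>0$ depends only on $d$.

Put $L=c^{-1}\log H$. If $B\ge(n^2/L)^d$, the lower bound follows from $A\le d!\,m$, which is \eqref{eq:frame} for $p=1$. Otherwise, every node satisfies $K_n^\Delta(x)<(n^2/L)^d$. Since $cL>1$, this forces $|x|>z:=(cL/n)^2$, and in particular $z<1$. With $k=\lceil n/2\rceil$, the polynomial $q(x)=T_{k,z}(|x|)$ is bounded by $1$ at the nodes, and $q(0)\ge H/2$ by \eqref{eq:cheb}. The proof of Lemma~\ref{lem:test} applies unchanged and gives
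\[
\kappa^2\ge q(0)^2K_{n-k}^\Delta(0)/K_n^\Delta(0)\gtrsim H^2.
\]
This proves the lower bound in both cases.

For the upper bound, we write $\Delta$ as a finite union of parallelepipeds. The set $\{x\in\Delta:|x|\le d/(d+1)\}$ is covered by the grid cubes of side $1/(d(d+1))$ whose lowest corner lies in it, and these cubes are contained in $\Delta$. Every point of $\Delta$ has a barycentric coordinate at least $1/(d+1)$. Hence the images $\Pi_1,\dots,\Pi_s$ of these cubes under the affine symmetries of $\Delta$ have union $\Delta$, and $s$ depends only on $d$.

Let $l$ be the largest integer with $s(l+1)^d\le m$. If $C_d$ is large, then $l\ge n$ and $n^2/l\asymp H^{1/d}$. Theorem~\ref{thm:main} holds along every admissible sequence, so for all large $H$ it supplies $l+1$ nodes in $[0,1]$ whose constants $A_1,B_1$ satisfy $B_1/A_1\lesssim H^{1/d}/\log H$. Place an affine copy of their tensor product in each $\Pi_i$. In the coordinates of $\Pi_i$, a polynomial of total degree at most $n$ has degree at most $n$ in each variable. Applying \eqref{eq:frame} one variable at a time gives
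\[
A_1^d\sum_{i=1}^s\frac1{|\Pi_i|}\int_{\Pi_i}p^2\le S(p)\le B_1^d\sum_{i=1}^s\frac1{|\Pi_i|}\int_{\Pi_i}p^2.
\]
The sum is comparable to $\int_\Delta p^2$, so $\kappa^2\lesssim H/(\log H)^d$. Finally, $m\le2^ds(l+1)^d$. Using each node between $1$ and $2^d$ times gives exactly $m$ nodes and increases $\kappa^2$ by a factor of at most $2^d$.
\end{proof}

\begin{corollary}\label{cor:simplex}
For fixed $d$ and large $n$, every square Bernstein--Vandermonde matrix of degree $n$ with nodes in the $d$-simplex satisfies $\kappa\gtrsim(n/\log n)^{d/2}$.
\end{corollary}

\section{Conclusion}

We have found the leading asymptotics of the smallest $L^2$-to-Euclidean condition number of the univariate Bernstein--Vandermonde matrix for $n\le m=o(n^2)$. The placement of the nodes near the endpoints determines the logarithm and the constant $\gamma$, while the number of nodes available in the interior determines the factor $\Lambda(m/n)$. On the simplex, we have found the optimal order when $C_dn^d\le m\le c_dn^{2d}$. For $d\ge2$, we have not found the sharp constant, and we do not know whether the bound in Corollary~\ref{cor:simplex} is attained by square matrices.

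\end{document}
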